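# INCIDENCE DEGREE AND SATURATION DEGREE COLORINGS OF MINOR-FREE GRAPHS AND PLANAR SPARSITY PATTERNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the worst-case behavior of the incidence degree and saturation degree coloring algorithms on minor-closed classes of graphs. On planar graphs with $n$ vertices both algorithms use $(1+o(1))\log n/\log\log n$ colors in the worst case, even with their published rules for breaking ties. The same upper bound, with the same leading constant, holds whenever a fixed minor or topological minor is excluded. This closes a gap left by Bodlaender and Koster in the analysis of maximum cardinality search. For Jacobian matrices with $n$ columns, a planar bipartite graph, and at most $\rho$ nonzeroes per row, we prove the bound $(4+o(1))\log n/\log\log n$ for every fixed $\rho$.

## 1. Introduction

A sparse Jacobian matrix $A$ can be estimated with one function difference for each color in a coloring of $G(A)$, the graph in which two columns are adjacent when they have nonzeroes in a common row. Coleman and Moré [1981] found two sequential coloring algorithms to be nearly optimal in practice. One uses the smallest-last (SL) ordering. The other uses their incidence degree (ID) ordering, an inexpensive substitute for the saturation degree (SD, or DSATUR) algorithm of Brélaz [1979].

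The SL algorithm needs only a bounded number of colors on planar graphs, and on any class of graphs with an excluded minor. In this paper we ask: How many colors do the ID and SD algorithms need on these classes?

For an arbitrary ordering the answer is known. The sequential algorithm may use about $\log_2 n$ colors on a tree with $n$ vertices, and it uses $O(d\log n)$ colors if every subgraph has a vertex of degree at most $d$ (Irani [1994]).

The closest work on the ID ordering appears under the name maximum cardinality search (Tarjan and Yannakakis [1984]), and concerns the largest incidence degree rather than the number of colors. Lucena [2003] proved that this degree is at most the treewidth. Bodlaender and Koster [2007] proved that it is $O(\log n)$ on planar graphs, and found planar graphs with $O(k!)$ vertices on which it reaches $k$. These results place its worst value on planar graphs between the orders $\log n$ and

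$$\Lambda(n)=\frac{\log n}{\log\log n}.$$

We prove that the worst value is $(1+o(1))\Lambda(n)$, both for the incidence degree and for the number of colors used by either algorithm. Moreover, the answer does not change if the planar graphs are replaced by any larger class that excludes a fixed topological minor.

Section 2 reduces the analysis of both algorithms to that of incidence degrees, and Section 3 presents the examples. In Section 4 we divide an ID ordering into layers and study their connectivity. The main theorem is proved in Section 5. Since a row with five nonzeroes already makes $G(A)$ nonplanar, Section 6 considers matrices for which only the bipartite graph of rows and columns is planar. When the number of nonzeroes per row is bounded, the upper bound increases by a factor of at most four.

## 2. Two Coloring Algorithms

Given an ordering $v_1,\dots,v_n$ of the vertices of $G$, let $a_t(v)$ be the number of neighbors of $v$ among $v_1,\dots,v_{t-1}$. The ordering is an *ID ordering* if

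$$a_t(v_t)\ge a_t(v_s),\qquad s\ge t .$$

The *incidence degree* of $v_t$ is $a_t(v_t)$. We write $\mu(G)$ for the largest incidence degree that occurs in any ID ordering of $G$.

The ID algorithm follows an ID ordering and gives each vertex the smallest available color. The SD algorithm assigns colors in the same way, but always selects an uncolored vertex whose neighbors have the largest number of different colors. Our upper bounds hold however ties are broken.

Our first result shows that both algorithms are controlled by $\mu$.

**Lemma 2.1.** If the ID or SD algorithm uses $p$ colors on $G$, then $\mu(H)\ge p-1$ for some spanning subgraph $H$ of $G$.

*Proof:* For the ID algorithm take $H=G$. For the SD algorithm, number the vertices in the order in which they are colored. Keep the edge $(v_r,v_s)$, $r<s$, only if $v_r$ is the first neighbor of $v_s$ with its color. In the resulting graph $H$, the number $a_t(v_s)$ for $s\ge t$ equals the number of colors adjacent to $v_s$ in $G$ just before step $t$. Thus the ordering is an ID ordering of $H$, and a vertex with color $p$ has incidence degree at least $p-1$. ∎

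Lucena's theorem states that $\mu(G)\le \operatorname{tw}(G)$, where $\operatorname{tw}$ denotes treewidth. Treewidth does not increase on subgraphs and is at most the bandwidth $\beta(G)$, so we obtain the following result.

**Corollary 2.2.** The ID and SD algorithms use at most $\operatorname{tw}(G)+1\le\beta(G)+1$ colors.

Coleman and Moré conjectured the bound $\beta(G)+1$ for the ID algorithm. That case is immediate from Lucena's theorem and should be credited to him.

## 3. Examples

Planar graphs may have large treewidth, and we now show that both algorithms can use many colors on them. The stacked paths in our first example follow the construction of Bodlaender and Koster. The additional task is to control the colors and the ties.

Brélaz breaks ties in favor of a vertex of largest degree in the uncolored subgraph. Coleman and Moré favor a column with the fewest nonzeroes. We call these the *published rules* for SD and ID, respectively. A graph is *2-degenerate* if every subgraph has a vertex of degree at most 2. The SL algorithm uses at most three colors on such a graph.

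**Theorem 3.1.** Let $k\ge2$.

a) There is a matrix $A$ with at most two nonzeroes per row and at most $(k+2)^2\,2^k(k-1)!$ columns such that $G(A)$ is planar and 2-degenerate, and every execution of the ID or SD algorithm with its published rule uses at least $k+1$ colors.

b) There is a 2-degenerate graph with $3^{k-1}+1$ vertices on which both algorithms may use $k+1$ colors.

*Proof:* Both graphs are built from sequences $P_0,\dots,P_k$ of vertices with prescribed colors. The sequences $P_0$ and $P_k$ are single vertices with colors $1$ and $k+1$. For $0<i<k$, the sequence $P_i$ has even length, with color $i+1$ in the odd positions and colors at most $i$ in the even positions. Concatenate the sequences and join consecutive vertices.

If $x\in P_i$ with $i\ge1$, then $x$ and its predecessor carry the color $i+1$ and one color from $\{1,\dots,i\}$. For each of the other $i-1$ colors in $\{1,\dots,i\}$ we join $x$ to one vertex of that color in $P_0\cup\dots\cup P_{i-1}$, called a *support* of $x$. We shall arrange that

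$$\text{at most } l \text{ supports of } x \text{ lie in } P_0\cup\dots\cup P_l,\qquad l<i. \tag{3.1}$$

Suppose that precisely the vertices before $x\in P_l$ have been colored, with their prescribed colors. Then $x$ has $l$ colored neighbors, and they carry all the colors $1,\dots,l+1$ except the one prescribed for $x$. The colored neighbors of any later vertex are supports. There are at most $l$ of them, and at most $l-1$ if that vertex is also in $P_l$. Hence both algorithms may select $x$, and they give it the prescribed color. In this way they reach color $k+1$.

For part b) and $0<i<k$, let $P_i$ contain one block with colors $(i+1,i)$ for each vertex of $P_{i+1}\cup\dots\cup P_k$. A vertex $x\in P_i$ takes a support of color $c<i$ from its block in $P_c$, and a support of color $i$ from its block in $P_{i-1}$. Then (3.1) holds, and there are $3^{k-1}+1$ vertices. Each vertex has at most two later neighbors, its successor and the owner of its block, so the graph is 2-degenerate.

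For part a) and $0<i<k$, let $P_i$ consist of $|P_{i+1}|$ blocks with colors

$$(i+1,\,1,\,i+1,\,2,\,\dots,\,i+1,\,i).$$

The $r$-th vertex of $P_{i+1}$ takes all its supports from the $r$-th block from the end of $P_i$. Again (3.1) holds and the graph is 2-degenerate. Since $|P_i|=2i|P_{i+1}|$, there are at most $2^k(k-1)!$ vertices.

Draw the paths $P_i$ on successive horizontal lines, in alternating directions. The vertices of $P_{i+1}$ and their blocks then appear in the same order, and the edge from the first vertex of $P_{i+1}$ to its predecessor also ends in its own block. Thus the graph is planar.

It remains to force the ties. All degrees are at most $k+2$. Attach $(k+3)(k+1-i)$ pendant vertices to each vertex of $P_i$, which multiplies the number of vertices by at most $(k+2)^2$. At its turn, $x\in P_l$ can tie only with pendant vertices and with vertices in some $P_i$, $i>l$. The rule of Brélaz now selects $x$.

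Finally, let $A$ be the edge-vertex incidence matrix of this graph. Append rows with a single nonzero so that the column counts increase strictly from each $P_i$ to the next, and are largest for the pendant vertices. This does not alter $G(A)$, and the rule of Coleman and Moré also selects $x$. ∎

The logarithm of the size bound in part a) is $k\log k+O(k)$. Hence both algorithms can be forced to use $(1-o(1))\Lambda(n)$ colors on planar graphs with at most $n$ vertices. Part b) shows that a matching upper bound cannot follow from sparsity alone.

## 4. Properties of the Incidence Degree Ordering

Fix an ID ordering that attains incidence degree $k=\mu(G)$, and delete all vertices after one with this incidence degree. This only decreases $n$, so we assume that $a_n(v_n)=k$.

For $0\le j\le k$, let $t_j$ be the last index $t$ with $a_t(v_t)\le j$. The incidence degree starts at zero and rises by at most one at each step. Thus $v_{t_j}$ has incidence degree $j$, and $t_0<\dots<t_k=n$. Define

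$$S_j=\{v_t:\ t\ge t_j\},\qquad L_j=S_j-S_{j+1},$$

with $S_{k+1}$ empty. We call $L_j$ a *layer*, and say that its vertices have *level* $j$. Note that $|S_j|>k-j$.

A vertex of $S_i$ has at least $i$ earlier neighbors. For $j\le i$, at most $j$ of these precede $v_{t_j}$, for otherwise $v_{t_j}$ would not have been selected. Therefore

$$\text{each vertex of } S_i \text{ has at least } i-j \text{ earlier neighbors in } S_j. \tag{4.1}$$

The next lemma adapts the separator argument of Lucena. Related connectivity properties of these orderings go back to Nagamochi and Ibaraki [1992].

**Lemma 4.1.** Let $j\le i$ and $t_i\le t\le n$, and let $H$ be the subgraph induced by $\{v_s: t_j\le s\le t\}$. If $|Z|\le i-j$, then the vertices of $S_i$ in $H-Z$ lie in a single component of $H-Z$.

*Proof:* If not, there are indices $t_i\le r<s\le t$ such that $v_r$ and $v_s$ lie in different components and all vertices between them in the ordering belong to $Z$. Let $X$ be the component containing $v_s$, and let $Y$ be the rest of $H-Z$. For $t_j\le u\le r$ put

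$$x_u=\max\bigl(\{j\}\cup\{a_u(v_w):\ v_w\in X,\ w\ge u\}\bigr),$$

and define $y_u$ in the same way from $Y$. Both numbers equal $j$ when $u=t_j$, and each increases by at most one per step.

If $v_u\in X$, then $x_u\ge y_u$ and $y_{u+1}=y_u$, so $\min(x_u,y_u)$ does not increase at this step. The same is true if $v_u\in Y$. Since $v_r\in Y$, it follows that

$$a_r(v_s)\le x_r=\min(x_r,y_r)\le j+|Z\cap\{v_u:u<r\}|.$$

The vertex $v_r$ is not adjacent to $v_s$, and the vertices between them lie in $Z$. Hence $a_s(v_s)\le j+|Z|\le i$, which contradicts $s>t_i$. ∎

It is important that Lemma 4.1 holds for every $t$. This allows us to take many small subsets of a layer and connect about a third of them from the outside. We call a set of vertices *connected* if it is nonempty and induces a connected subgraph.

**Lemma 4.2.** Let $1\le c\le i$ and $s\ge3$, and let $Z_1,\dots,Z_s$ be disjoint connected subsets of $L_i$ with at most $c$ vertices each. There is a connected set

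$$M\subset L_{i-c}\cup\dots\cup L_i$$

such that at least $(s-2)/3$ of the sets $Z_b$ are disjoint from $M$ and adjacent to $M$.

*Proof:* Let $z_b$ be the first vertex of $Z_b$, and number the sets so that $z_1,\dots,z_s$ occur in this order. Let $H_b$ be induced by the vertices from $v_{t_{i-c}}$ through $z_b$. Call $a<b$ a *parent* of $b$ if $H_b$ contains a path from $z_b$ to $Z_a$ with no interior vertex in $Z_1\cup\dots\cup Z_s$. Note that the only vertex of $Z_b\cup\dots\cup Z_s$ in $H_b$ is $z_b$.

By Lemma 4.1, $H_b$ contains a path from $z_b$ to $z_1$. Its initial part shows that every $b\ge2$ has a parent $a$. If $b\ge3$, choose $a'<b$ different from $a$. Lemma 4.1 with $Z=Z_a$ gives a path in $H_b$ from $z_b$ to $z_{a'}$ that avoids $Z_a$, and so $b$ has a second parent.

Choose two parents for each $b\ge3$, and regard those pairs contained in $\{3,\dots,s\}$ as the edges of a graph on this set. Its average degree is at most 2, so by Turán's theorem it has an independent set $I$ with $|I|\ge(s-2)/3$. Every $b\ge2$ has a parent outside $I$. Let $R_b$ be a path that exhibits such a parent.

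Let $M$ be the union of the sets $Z_b$ with $b\notin I$ and the interiors of all the paths $R_b$. By induction on $b$, each of these pieces is joined to $Z_1$ within $M$. If $b\in I$, then $Z_b$ is disjoint from $M$, and the first edge of $R_b$ joins it to $M$. ∎

## 5. Graphs with an Excluded Minor

A graph has $K_h$ as a *minor* if it contains $h$ disjoint connected sets that are pairwise adjacent. It has $K_h$ as a *topological minor* if it contains a subdivision of $K_h$. Excluding the minor also excludes the topological minor, so the following theorem covers both cases.

**Theorem 5.1.** Let $h$ be fixed. If $G$ has $n$ vertices and does not have $K_h$ as a topological minor, then

$$\mu(G)\le(1+o(1))\Lambda(n).$$

Consequently, the ID and SD algorithms use at most $(1+o(1))\Lambda(n)$ colors on $G$.

The idea is to walk backward from the last layers. By (4.1) and sparsity, each step multiplies the number of vertices reached by nearly $k$. We need nearly $k$ steps, so we must show that the walks seldom jump over layers. Lemma 4.2 will turn repeated jumps into a complete minor.

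We use the notation of Section 4, assume that $k$ is large in terms of $h$, and set

$$D=\lceil k/\log k\rceil .$$

The first lemma is not needed if $G$ itself has no $K_h$ minor.

**Lemma 5.2.** There is an integer $q$, depending only on $h$, such that the subgraph $G[S_D]$ induced by $S_D$ has no $K_q$ minor.

*Proof:* Theorem 4.1 of Grohe and Marx [2015] gives an integer $q=q(h)$ and a tree decomposition of $G$ with two properties. Adjacent bags share at most $q$ vertices. The torso of each bag, and hence the subgraph induced by the bag, either has no $K_q$ minor or has at most $q$ vertices of degree greater than $q$.

Since $D\ge q$, Lemma 4.1 shows that no set of at most $q$ vertices separates two vertices of $S_D$. Thus each edge of the tree can be directed toward a side whose bags cover $S_D$. The bag at a sink contains $S_D$. By (4.1), every vertex of $S_{D+q+1}$ has more than $q$ neighbors in this bag, and there are more than $q$ such vertices. The bag therefore has no $K_q$ minor. ∎

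A path $x_0,\dots,x_r$ in $G[S_D]$, with $0\le r\le k$, is *descending* if each step goes to an earlier vertex and lowers the level by at most $D$. Its vertices in any one layer form a subpath. A pair $(i,c)$ is a *skip* of the path if the path has exactly $c\ge1$ vertices in $L_i$ and then moves to a level less than $i-c$.

When the path leaves a layer without a skip, the level falls by at most the number of its vertices in that layer. Hence

$$\operatorname{level}(x_0)-\operatorname{level}(x_r)\le r+D\cdot(\text{number of skips}). \tag{5.1}$$

**Lemma 5.3.** There is a set $Y\subset S_D$ with $|Y|\le(q+1)3^qk^{2q}(k+1)$ that meets every descending path with at least $q$ skips.

*Proof:* Let $Y$ be the set of vertices in a maximal family of disjoint descending paths with at least $q$ skips. It suffices to show that the family has fewer than $(q+1)3^qk^{2q}$ members.

Otherwise, $(q+1)3^q$ of the paths have the same first $q$ skips $(i_1,c_1),\dots,(i_q,c_q)$. Consider the sets

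$$W_p=L_{i_p-c_p}\cup\dots\cup L_{i_p},\qquad p=1,\dots,q .$$

By the definition of a skip, these sets are disjoint and lie in $S_D$. Moreover, each of our paths meets $W_p$ precisely in a subpath of $c_p$ vertices of $L_{i_p}$.

For $p=1,\dots,q$ in turn, apply Lemma 4.2 to these subpaths of the paths still retained. We obtain a connected set $M_p\subset W_p$, and retain only those paths that are disjoint from $M_p$ and adjacent to it. If a step reduces their number from $s$ to $s'$, then $s'+1\ge(s+1)/3$. Thus at least $q$ paths remain at the end.

These paths and $M_1,\dots,M_q$ form a $K_{q,q}$ minor of $G[S_D]$. Contracting a perfect matching gives a $K_q$ minor, contrary to Lemma 5.2. ∎

*Proof of Theorem 5.1:* By a theorem of Mader [1967], there is an integer $\gamma=\gamma(q)$ such that a graph with $N$ vertices and no $K_q$ minor has at most $\gamma N$ edges. If $i-2\gamma\ge D$, then (4.1) gives at least $2\gamma|S_i|$ edges within $S_{i-2\gamma}$, and so $|S_{i-2\gamma}|\ge2|S_i|$. For large $k$ it follows that

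$$|S_{k-D}|\ge2^{\lfloor D/(2\gamma)\rfloor}>2|Y| .$$

Let $U_r$ be the set of last vertices of the descending paths of length at most $r$ that start in $S_{k-D}$ and avoid $Y$. These sets increase with $r$, and $|U_0|>|Y|$. Each such path has at most $q-1$ skips, so (5.1) shows that every vertex of $U_r$ has level at least $k-qD-r$.

Suppose that $r<k-(q+2)D$. A vertex of $U_r$ then has some level $i\ge2D$, and by (4.1) it has at least $D$ earlier neighbors in $S_{i-D}\subset S_D$. All these neighbors belong to $U_{r+1}\cup Y$. Counting edges at their later endpoints, we find that

$$D|U_r|\le\gamma\bigl(|U_{r+1}|+|Y|\bigr)\le2\gamma|U_{r+1}| .$$

Therefore

$$n\ge\left(\frac{D}{2\gamma}\right)^{k-(q+2)D},$$

and hence $\log n\ge k\log k-k\log\log k-O(k)$. This implies $k\le(1+o(1))\Lambda(n)$. The hypothesis of the theorem is inherited by subgraphs, so the statement about colors follows from Lemma 2.1. ∎

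We can now answer the question in the introduction.

**Corollary 5.4.** Consider a minor-closed class other than the class of all graphs. For either the ID or the SD algorithm, let $p(n)$ be the largest number of colors used on a member with at most $n$ vertices. If the class omits a planar graph, then $p(n)$ is bounded. Otherwise

$$p(n)=(1+o(1))\frac{\log n}{\log\log n}.$$

The same statement holds for the largest value of $\mu$.

*Proof:* Graphs that exclude a fixed planar minor have bounded treewidth (Robertson and Seymour [1986]). The first case thus follows from Lucena's theorem and Corollary 2.2. The second follows from Theorems 3.1 and 5.1. ∎

## 6. Planar Sparsity Patterns

Let $B(A)$ be the bipartite graph that joins row $i$ to column $j$ when $a_{ij}\ne0$. We say that $A$ has a *planar pattern* if $B(A)$ is planar. This is the case, for example, if the unknowns belong to the vertices of a planar mesh and there is one equation for each cell. The matrices in Theorem 3.1 have planar patterns.

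If such a matrix has at most three nonzeroes per row, then $G(A)$ is planar. Rows with four nonzeroes allow edges of $G(A)$ to cross, and then no topological minor need be excluded. The order of growth nevertheless remains the same.

**Theorem 6.1.** Let $\rho$ be fixed. If $A$ has $n$ columns, a planar pattern, and at most $\rho$ nonzeroes per row, then every subgraph $G$ of $G(A)$ satisfies

$$\mu(G)\le(4+o(1))\Lambda(n).$$

Consequently, the ID and SD algorithms use at most $(4+o(1))\Lambda(n)$ colors on $G(A)$.

We may assume that $\rho\ge3$. We need a preliminary result, whose proof uses the dual spanning tree familiar from planar separator theorems.

**Lemma 6.2.** Let $B$ be a connected plane bipartite graph of rows and columns. Assume that each row has degree between 2 and $\rho$, and that the boundaries of $f$ faces cover all the columns. Let $X$ be a set of columns such that $X-Z$ lies in one component of $B-Z$ for every set $Z$ of at most four columns. Then $|X|\le28\rho f$.

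*Proof:* We construct a connected plane graph $\Gamma$, in which loops and parallel edges are allowed. First replace each row by a cycle through its columns, drawn close to its edges. The row becomes a face of length at most $\rho$, and the old faces keep their columns. Next assign each column to an incident face among the $f$ given faces. Place a new vertex in each face so used, and join it by a *spoke* to each column assigned to that face. Finally, split faces of length greater than $\rho$ by new edges until none remain.

The spokes can be extended to a spanning tree of $\Gamma$ by at most $f-1$ edges. Mark the faces incident to these additional edges; there are fewer than $2f$ of them. The edges outside the spanning tree correspond to a spanning tree $T$ of the dual graph, with maximum degree at most $\rho$. Let each member of $X$ give one unit of weight to one incident face, so that each face has weight at most $\rho$.

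Suppose that $|X|>28\rho f$. Root $T$, and repeatedly remove a lowest node, together with its remaining descendants, for which the total weight is at least 5. Each part removed has weight at most $5\rho$. Merge any final remainder, of weight at most 4, with an adjacent part. This divides $T$ into more than $4f$ subtrees with weights between 5 and $7\rho$.

More than half the nodes of a tree have degree at most 2. Applying this to the tree obtained by contracting the parts, we find a part $R$ that has no marked face and is joined to the rest of $T$ by at most two edges. Let $Z$ be the set of columns that are endpoints of the corresponding edges of $\Gamma$. Then $|Z|\le4$.

Every other edge of $\Gamma$ that separates a face in $R$ from a face outside $R$ is a spoke. If a column is incident to faces of both kinds, then in going around it we pass from one kind to the other at least twice. It has only one spoke, so it belongs to $Z$.

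Thus each column outside $Z$ has either all or none of its incident faces in $R$. Columns of these two types cannot share a row, because the columns of a row lie on a common face. Since every part has weight at least 5, the set $X-Z$ contains both types. Hence $Z$ separates two members of $X$, a contradiction. ∎

*Proof of Theorem 6.1:* We begin with a count. Given a set $S$ of $N$ columns, consider the rows with at least two nonzeroes in $S$, and keep one row for each distinct pattern on $S$. Let $B_S$ be the subgraph of $B(A)$ induced by $S$ and these rows. By Euler's formula, at most $3N$ rows have degree 2 in $B_S$ and at most $2N$ have larger degree. Thus $B_S$ has at most $5N$ rows, and $S$ spans at most $\rho^2N$ edges of $G(A)$.

Now apply Section 4 to $G$, with $k=\mu(G)$ large and $D=\lceil k/\log k\rceil$. Fix $i$ with $2D\le i\le k-D$. Put $N=|S_i|>D$, and let $B=B_{S_i}$, drawn as in a fixed plane drawing of $B(A)$. By Lemma 4.1, $G[S_i]$ is connected, and so is $B$. We show that a small number of faces cover the columns of $B$.

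For a face $F$ of $B$, let $Z(F)$ consist of the columns of $A$ that lie on its boundary or have a nonzero in a row on its boundary. Call $F$ *large* if $|Z(F)|>D$. The face lengths sum to at most $10\rho N$, so there are at most $10\rho^2N/D$ large faces.

Let $W$ be the set of all columns of $A$ with a nonzero in a row of $B$. It contains $S_i$ and every $Z(F)$, and $|W|\le5\rho N$. Since $W$ spans at most $5\rho^3N$ edges, at most $10\rho^3N/D$ vertices of $S_i$ have $D$ or more neighbors in $W$.

Let $x$ be any other vertex of $S_i$. By (4.1), $x$ has a neighbor $y\in S_D-W$. A row joining them is not in $B$, so this row and $y$ lie inside a face $F$ that has $x$ on its boundary. We claim that $F$ is large.

If it is not, there is a vertex $x'\in S_i-Z(F)$. Lemma 4.1, with levels $0$ and $D$, gives a path in $G-Z(F)$ from $y$ to $x'$. The corresponding walk in $B(A)$ starts inside $F$ and ends in $B$, so it meets the boundary of $F$. Whether it does so at a column or at a row, the path contains a member of $Z(F)$. This contradiction proves the claim.

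It follows that the columns of $B$ are covered by at most $20\rho^3N/D$ faces. By Lemma 4.1, with levels $i$ and $i+4$, the set $X=S_{i+4}$ satisfies the hypothesis of Lemma 6.2. Hence

$$|S_{i+4}|\le\frac{560\rho^4}{D}\,|S_i| .$$

Using this inequality for $i=2D,\,2D+4,\dots$, we obtain

$$n\ge\left(\frac{D}{560\rho^4}\right)^{(k-3D)/4}.$$

Thus $\log n\ge(\tfrac14-o(1))k\log k$, which gives the bound on $\mu(G)$. Lemma 2.1 completes the proof. ∎

## 7. Concluding Remarks

On planar graphs the worst-case number of colors is bounded for the SL ordering, is asymptotic to $\log n/\log\log n$ for the ID and SD algorithms, and has order $\log n$ for an arbitrary ordering. In this worst-case sense, nothing is lost to first order by replacing saturation degree with the cheaper incidence degree. Our examples also give a reason for trying the SL ordering alongside either of them.

Two questions remain open. For planar patterns with a fixed bound $\rho\ge4$ on the nonzeroes per row, we have only located the leading constant between 1 and 4. Also, Theorem 3.1 defeats the published rules for breaking ties, but we do not know whether some other rule keeps the number of colors bounded on all planar graphs.
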